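\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Collisions, drying and return to equilibrium\\ for a solid floating in viscous shallow water}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large solutions of the nonlinear viscous Saint-Venant model of Maity, San Mart\'in, Takahashi and Tucsnak. It describes a flat-bottomed solid with vertical walls, which here moves vertically on an unbounded one-dimensional fluid under a square integrable control force. We show that the solid can hit the sea bottom in finite time, but that this singularity is removable: after a change of variable of Levi-Civita type, strong solutions continue uniquely through collisions. The only remaining obstruction is drying. If the depth outside the solid stays bounded away from zero, then the solution is global, the fluid tends uniformly to rest, and the solid tends to its floating position or to the bottom. For given data and control this is the case when the viscosity is large enough. In general it is not: for all values of the parameters, an open set of controls takes the system from rest to finite-time drying at the walls of the solid, with a square root profile. We also obtain optimal controls for data of any size, provided that a positive lower bound on the depth is imposed and can be met.
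\end{abstract}

\tableofcontents

\section{Introduction}

This work deals with large motions of a controlled rigid solid floating on a viscous shallow fluid of infinite horizontal extent. Such a system is a basic model of a point absorber. The controller of this device may push it far from equilibrium, so one needs to know whether the equations still determine the motion, and what can go wrong.

Nonlinear shallow water models with floating solids have been studied by Lannes \cite{Lannes}, Bocchi \cite{Bocchi}, Iguchi and Lannes \cite{IL}, and Beck and Lannes \cite{BL}; see also Irigoien Kortabitarte and Weiss \cite{IW}. The viscous model considered here is due to Maity, San Mart\'in, Takahashi and Tucsnak \cite{MSTT}. In a bounded container, they proved local existence for all data and global existence near equilibrium. For the unbounded fluid, the linearized system was studied by Vergara-Hermosilla, Matignon and Tucsnak \cite{VMT} and by Tucsnak and Xu \cite{TX}. The latter paper, which is our starting point, treats well-posedness for every $L^2$ control, strong stability, and an infinite horizon LQR problem. Recently, Beck, Contentin and Martaud \cite{BCM} proved local well-posedness for a dispersive axisymmetric model with the same viscous term. Their blow-up criterion lists drying, contact with the bottom and growth of the unknowns as possible causes of breakdown. For the model of \cite{MSTT} we determine which of these events obstruct global existence. To our knowledge, its behaviour for large data was not known.

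Let $\cI=[-a,a]$, with $a>0$, be the projection of the solid on the flat sea bottom, and let $\cE=\R\setminus\cI$. We denote by $h$ the depth, by $q$ the flux, by $v=q/h$ the velocity, by $p$ the surface pressure, by $H(t)$ the distance between the solid and the bottom, and by $u(t)$ the control force. Gravity, density and the depth at infinity are equal to one. The equations are
\begin{align}
&h_t+q_x=0,\qquad v_t+F_x=0 &&(t>0,\ x\neq\pm a),\label{o1}\\
&F=\frac{v^2}{2}+h-1+p-\mu\frac{q_x}{h} &&(t>0,\ x\neq \pm a),\label{o2}\\
&h=H(t)\ \text{ on }\cI,\qquad p=0\ \text{ on }\cE &&(t>0),\label{o3}\\
&q\text{ and }F\text{ are continuous at }x=\pm a &&(t>0),\label{o4}\\
&M\ddot H=-2a(1-H_e)+\int_{\cI}p\dd x+u &&(t>0),\label{o5}
\end{align}
with $(h,q)\to(1,0)$ as $|x|\to\infty$. Here $\mu>0$ is the viscosity, $M>0$ is the mass of the solid, and $H_e\in(0,1]$ is its equilibrium height, so that $2a(1-H_e)$ is its net weight. For $M=H_e=1$, the linearization at rest is the system of \cite{TX}.

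These equations are singular at $H=0$. We set $H=s^2$, $V(t)=v(t,0)$ and $F_\pm(t)=F(t,\pm a)$. We show below that, as long as $H>0$, they are equivalent to
\begin{align}
&h_t+q_x=0,\qquad v_t+F_x=0,\qquad F=\frac{v^2}{2}+h-1-\mu\frac{q_x}{h}\qquad(x\in\cE),\label{r1}\\
&q(t,\pm a)=q_\pm(t):=s^2V\mp2as\dot s,\label{r2}\\
&2a\dot V=F_--F_+,\label{r3}\\
&m(s)\ddot s+4a\mu\dot s=s\left[a(F_++F_-)-aV^2-2a(s^2-H_e)-2M\dot s^2+u\right],\label{r4}
\end{align}
where $m(s)=\frac43a^3+2Ms^2$. This system is regular at $s=0$. Its state is $z=(s,\dot s,V,h-1,q)$, which we take in
\[
\cW=\Big\{z\in X:=\R^3\times H^1(\cE)\times H^1(\cE)\ \Big|\ \inf_\cE h>0,\quad q(\pm a)=s^2V\mp 2as\dot s\Big\}.
\]
The state of rest is $z_e=(\sqrt{H_e},0,0,0,0)$. A \emph{solution} on $[0,T]$ is required to satisfy $s\in H^2(0,T)$, $V\in H^1(0,T)$ and
\begin{equation}\label{reg}
h-1\in H^1((0,T);H^1(\cE)),\quad q\in H^1((0,T);L^2(\cE))\cap L^2((0,T);H^2(\cE)),\quad \inf_{[0,T]\times\cE}h>0 .
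\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(\cE)$ and $L^\infty(\cE)$. The energy is
\[
E=E_f+m(s)\dot s^2+as^2V^2+a(s^2-H_e)^2,\qquad E_f=\frac12\int_\cE\Big(\frac{q^2}{h}+(h-1)^2\Big)\dd x,
\]
and we measure the data and the control together by
\[
E_*=2E(0)+2H_eU+\frac{U^2}{a},\qquad U=\frac{1}{4a\mu}\|u\|_{L^2(0,\infty)}^2 .
\]
The first theorem says that only drying can stop a solution.

\begin{theorem}\label{th1}
Let $z_0\in\cW$ and $u\in L^2(0,\infty)$. Then \eqref{r1}--\eqref{r4} has a unique maximal solution with $z(0)=z_0$, defined on an interval $[0,T^*)$. On compact subintervals it depends continuously on $(z_0,u)$. Moreover:
\begin{enumerate}
\item[{\rm(i)}] If $H(0)>0$, then every zero $t_c\in(0,T^*)$ of $H$ is isolated and $H(t)\sim\gamma(t-t_c)^2$ with $\gamma>0$. Between these collisions the solution satisfies \eqref{o1}--\eqref{o5}. It is the only continuation through an isolated collision which preserves \eqref{reg} and keeps $V$ and $E$ continuous.
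\item[{\rm(ii)}] If $\inf_{[0,T^*)\times\cE}h>0$, then $T^*=\infty$ and
\[
\lim_{t\to\infty}\left(\|h-1\|_\infty+\|q\|_\infty+\|q_x\|+|\dot H|\right)=0,\qquad \lim_{t\to\infty}H(t)\in\{0,H_e\}.
\]
The last limit is $H_e$ if $E_*<aH_e^2$.
\item[{\rm(iii)}] For every $\delta_0\in(0,\frac12]$ there is $\varepsilon>0$, depending only on $\delta_0$, such that the conditions $\delta_0\leq h_0\leq1/\delta_0$ and $E_*\leq\varepsilon\mu$ imply $h\geq\delta_0/2$ on $[0,T^*)\times\cE$. In particular, for given $z_0$ and $u$, assertion {\rm(ii)} applies for all large $\mu$.
\end{enumerate}
\end{theorem}

The second theorem says that both collisions and drying occur, even when the system starts from rest.

\begin{theorem}\label{th2}
Let $a,\mu,M>0$, $H_e\in(0,1]$ and $z_0=z_e$. There exist nonempty open subsets $\mathcal U_c$ and $\mathcal U_d$ of $L^2(0,\infty)$ with the following properties.
\begin{enumerate}
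\item[{\rm(i)}] If $u\in\mathcal U_c$, then $H(t_c)=0$ for some $t_c<T^*$.
\item[{\rm(ii)}] If $u\in\mathcal U_d$, then $T^*<\infty$, $\inf_{[0,T^*)}H>0$, and there is $C>0$ such that
\begin{equation}\label{profile}
C^{-1}\leq\frac{h^2(t,x)}{T^*-t+|x|-a}\leq C
\end{equation}
for $t<T^*$ close to $T^*$ and $x\in\cE$ close to $\pm a$.
\end{enumerate}
Being open, both sets contain smooth compactly supported controls.
\end{theorem}

We finally turn to the cost functional of \cite{TX}, namely
\[
J(u)=\int_0^\infty\left(|u(t)|^2+|\dot H(t)|^2\right)\dd t,
\]
with $J(u)=+\infty$ if $T^*<\infty$. For $\delta>0$, let $\mathcal A_\delta(z_0)$ be the set of $u\in L^2(0,\infty)$ for which $h\geq\delta$ on $[0,T^*)\times\cE$.

\begin{theorem}\label{th3}
\begin{enumerate}
\item[{\rm(i)}] Let $z_0\in\cW$. If $\mathcal A_\delta(z_0)$ is nonempty, then $J$ is finite on this set and attains its minimum there. If $\mu$ is large enough, depending on $z_0$, $a$, $M$ and $H_e$, then $J$ attains a finite minimum on $L^2(0,\infty)$.
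\item[{\rm(ii)}] For every $R>0$ there are smooth data, with $E(0)<1/R$ and small positive depth at the walls, such that $J(u)=+\infty$ whenever $\|u\|_{L^2(0,\infty)}\leq R$.
\end{enumerate}
\end{theorem}

These results differ from what is known for neighbouring models. Viscosity prevents collisions in the settings of V\'azquez and Zuazua \cite{VZ} and Hillairet \cite{Hillairet}. Slip makes them possible, see G\'erard-Varet, Hillairet and Wang \cite{GHW}, and uniqueness may fail after contact, see Starovoitov \cite{Star}. For the one-dimensional Saint-Venant equations with the more common viscous term $\mu(hv_x)_x$ and no solid, strong solutions do not dry in finite time, see Haspot \cite{Haspot} and Constantin, Drivas, Nguyen and Pasqualotto \cite{CDNP}. We stress that our theorems concern the model \eqref{o1}--\eqref{o5}. It has no bottom friction, and it does not keep the water level at the walls above the base of the solid. In Theorem \ref{th2}(ii) this level falls below $H$ before it vanishes.

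Several tools are borrowed. The substitution $H=s^2$ is modelled on Levi-Civita's regularization in celestial mechanics \cite{LC}, although no change of time is needed here. The bounds on the depth adapt an idea of Kazhikhov and Shelukhin \cite{KS}, and the effective velocity $v+\mu h_x/h$ goes back to Kanel' \cite{Kanel} and to Bresch and Desjardins \cite{BD}. The main difficulty lies in Theorem \ref{th2}(ii). A nonzero flux lowers $h^2$ at the rate $q^2/\mu$, but the thinning layer might shut this flux off before the depth vanishes. We exclude this by estimates on $(h^2)_x$ which need no positive lower bound on $h$.

Section \ref{s2} collects some background. Section \ref{s3} derives \eqref{r1}--\eqref{r4} and solves it locally. Theorems \ref{th1}, \ref{th2} and \ref{th3} are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}, respectively. Two computational proofs are left to the Appendix.

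\section{Some background on the heat equation}\label{s2}

Unless otherwise stated, constants may depend on $a$, $\mu$, $M$ and $H_e$. We often use the inequality
\begin{equation}\label{agmon}
\|g\|_\infty^2\leq2\|g\|\,\|g_x\|\qquad\qquad(g\in H^1(\cE)).
\end{equation}

\begin{lemma}\label{heat}
Let $T\leq1$, $f\in L^2((0,T)\times\cE)$, $q_\pm\in H^1(0,T)$ and $q_0\in H^1(\cE)$, with $q_0(\pm a)=q_\pm(0)$. Then the problem
\[
q_t-\mu q_{xx}=f,\qquad q(t,\pm a)=q_\pm(t),\qquad q(0)=q_0
\]
has a unique solution in $H^1(L^2)\cap L^2(H^2)\subset C([0,T];H^1)$. With $C$ independent of $T$, it satisfies
\begin{gather}
\|q\|_{\mathcal Q}:=\|q\|_{C([0,T];H^1)}+\|q\|_{L^2(H^2)}\leq C\left(\|q_0\|_{H^1}+\|f\|_{L^2(L^2)}+\|\dot q_+\|_{L^2}+\|\dot q_-\|_{L^2}\right),\notag\\
\ddt\|q_x\|^2+\mu\|q_{xx}\|^2\leq\frac1\mu\|f\|^2+2\|q_x\|_\infty\left(|\dot q_+|+|\dot q_-|\right).\label{H1}
\end{gather}
\end{lemma}

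Indeed, subtracting $q_\pm(t)e^{a-|x|}$ reduces the problem to maximal $L^2$ regularity for the Dirichlet Laplacian, see \cite{BDDM}. Inequality \eqref{H1} follows on multiplying the equation by $-2q_{xx}$.

\begin{lemma}\label{barb}
Let $y\geq0$ be locally absolutely continuous and integrable on $(0,\infty)$. If $\dot y\leq C+g$ with $g\in L^1(0,\infty)$, then $y(t)\to0$ as $t\to\infty$.
\end{lemma}

This follows from the bound $y(t)\leq\int_{t-\eta}^t(y/\eta+|g|)+C\eta$, valid for $0<\eta<t$.

\section{Regularized form of the governing equations and local well-posedness}\label{s3}

System \eqref{r1}--\eqref{r4} is invariant under $s\mapsto-s$, and under the reflection $(x,q,V)\mapsto(-x,-q,-V)$. We first relate it to the original equations.

\begin{proposition}\label{equiv}
On a time interval on which $H>0$, system \eqref{o1}--\eqref{o5} is equivalent to \eqref{r1}--\eqref{r4} with $s=\sqrt H$.
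\end{proposition}

\begin{proof}
On $\cI$, conservation of mass means that $q=HV-x\dot H$. Hence the continuity of $q$ is \eqref{r2}. We have $v=V-x\theta$, where $\theta=\dot H/H$. A function $F$ on $\cI$ with $F_x=-v_t$ and $F(\pm a)=F_\pm$ exists if and only if \eqref{r3} holds, and then
\[
F=\frac{F_++F_-}{2}-x\dot V+\frac{x^2-a^2}{2}\,\dot\theta\qquad\qquad(x\in\cI).
\]
Now \eqref{o2} determines $p$, and
\[
\int_\cI p\dd x=a(F_++F_-)-\frac{a^3}{3}\left(2\dot\theta+\theta^2\right)-aV^2-2a(H-1)-2a\mu\theta .
\]
We have $\theta=2\dot s/s$, $2\dot\theta+\theta^2=4\ddot s/s$ and $\ddot H=2s\ddot s+2\dot s^2$. Thus \eqref{o5}, multiplied by $s$, is \eqref{r4}.
\end{proof}

\begin{proposition}\label{bounce}
\begin{enumerate}
\item[{\rm(a)}] For a solution of \eqref{r1}--\eqref{r4} with $s(0)\neq0$, all zeros of $s$ are simple.
\item[{\rm(b)}] Let $(h,q)$ satisfy \eqref{reg} in a neighbourhood of $t_c$. Assume that for $t\neq t_c$ we have $H>0$, $H\in H^2_{\rm loc}$ and \eqref{o1}--\eqref{o5}. Assume also that $H(t)\to0$ and that $V$ and $E$ have finite limits as $t\to t_c$. Then $s=\sgn(t_c-t)\sqrt H$ gives a solution of \eqref{r1}--\eqref{r4} across $t_c$.
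\end{enumerate}
\end{proposition}

\begin{proof}
(a) Along a given solution, \eqref{r4} is a linear homogeneous equation for $s$ with locally integrable coefficients. If $s$ and $\dot s$ vanish at the same time, then $s\equiv0$.

(b) By Proposition \ref{equiv}, the system holds on each side of $t_c$. Since $E$ and $V$ are bounded and $F_\pm\in L^2$, equations \eqref{r3} and \eqref{r4} show that $\dot V,\ddot s\in L^2$ on each side. So $\dot s$ has one-sided limits at $t_c$. Both are nonpositive, and their squares agree because $E$ is continuous. Hence $s\in H^2$ and $V\in H^1$ across $t_c$.
\end{proof}

We next introduce some auxiliary functions on $\cE$:
\[
w=v+\mu\frac{h_x}{h},\qquad Z=h^2w=hq+\frac\mu2(h^2)_x,\qquad \Gamma=h^2-\mu q_x-\frac{q^2}{h},
\]
\[
\varphi(t,x)=\int_{\pm a}^xv(0,y)\dd y-\int_0^tF(t',x)\dd t'\quad(\pm x\geq a),\qquad j=q\,e^{-\varphi/(2\mu)} .
\]
For a solution we have $\varphi_x=v$ and $\varphi_t=-F$. For $L>0$ and $x\geq a$ we also set
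\[
P_L(t,x)=\int_x^\infty e^{-(y-x)/L}\,v(t,y)\dd y,\qquad G_L(t,x)=\frac1L\int_x^\infty e^{-(y-x)/L}F(t,y)\dd y .
\]
For $x\leq-a$, the functions $P_L$ and $G_L$ are defined through the reflected solution. The following identities are checked in Appendix A.

\begin{lemma}\label{ident}
If $h_t+q_x=0$, then the equation $v_t+F_x=0$ on $\cE$ is equivalent to
\begin{equation}\label{eq:q}
q_t-\mu q_{xx}=f:=-(w+v)q_x+(v^2-h)h_x .
\end{equation}
Every solution satisfies
\begin{align}
&\mu w_t=-\mu\frac{vq_x}{h}+(v^2-h)(w-v),\label{eq:w}\\
&\mu(h^2)_t=2(F+1-h)h^2-q^2,\label{eq:h}\\
&\mu Z_t=(2F+2-3h)Z+q\Gamma,\label{eq:Z}\\
&j_t-\mu j_{xx}+wj_x+\frac{v^2+1-3h}{2\mu}\,j=-\frac Z\mu\,e^{-\varphi/(2\mu)},\label{eq:j}\\
&F=\partial_tP_L+G_L,\label{eq:F}\\
&\partial_t(\mu\log h-P_L)+h-1=G_L-\frac{v^2}{2}.\label{eq:log}
\end{align}
\end{lemma}

The local theory rests on a fixed point argument, given in Appendix B.

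\begin{proposition}\label{local}
For every $R\geq1$ there exist $T_R\in(0,1]$ and $L_R\geq1$ with the following property. If $z_0\in\cW$, $\|z_0\|_X\leq R$, $h_0\geq1/R$ and $\|u\|_{L^2(0,T_R)}\leq R$, then \eqref{r1}--\eqref{r4} has a unique solution on $[0,T_R]$. Two such solutions satisfy
\[
\sup_{[0,T_R]}\|z-\tilde z\|_X+\|q-\tilde q\|_{L^2((0,T_R);H^2)}\leq L_R\left(\|z_0-\tilde z_0\|_X+\|u-\tilde u\|_{L^2(0,T_R)}\right).
\]
\end{proposition}

Iterating this result gives a unique maximal solution. It also shows that the solution is a locally Lipschitz function of $(z_0,u)$, in the above norms, on every compact subinterval of $[0,T^*)$, and that
\begin{equation}\label{alt}
T^*<\infty\quad\Longrightarrow\quad\sup_{t<T^*}\left(\|z(t)\|_X+\|1/h(t)\|_\infty\right)=\infty .
\end{equation}

\section{Global estimates and return to equilibrium}\label{s4}

In this section we prove Theorem \ref{th1}. The rate of dissipation is
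\[
D=\mu\int_\cE\frac{q_x^2}{h}\dd x+8a\mu\dot s^2 .
\]

\begin{lemma}\label{energy}
Every solution satisfies $\dot E+D=u\dot H$ and
\begin{equation}\label{Ebound}
E(t)+\frac12\int_0^tD\leq E_* .
\end{equation}
Moreover, with $C$ depending only on an upper bound for $E_*$,
\begin{equation}\label{qdot}
|\dot q_+|+|\dot q_-|\leq C\left(1+|u|+|F_+|+|F_-|\right).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{r1},
\[
\dot E_f=\int_\cE\Big(qv_t+\Big(\frac{v^2}{2}+h-1\Big)h_t\Big)=-\int_\cE(qF)_x-\mu\int_\cE\frac{q_x^2}{h}=q_+F_+-q_-F_--\mu\int_\cE\frac{q_x^2}{h}.
\]
We multiply \eqref{r4} by $2\dot s$ and \eqref{r3} by $s^2V$, and add. This gives
\[
\ddt(E-E_f)=q_-F_--q_+F_+-8a\mu\dot s^2+u\dot H,
\]
and hence the energy identity. Next, $|u\dot H|\leq\frac12D+\frac{u^2s^2}{4a\mu}$ and $s^2\leq H_e+\sqrt{E/a}$. So the supremum $S$ of the left side of \eqref{Ebound} over a compact interval $[0,T]$ satisfies
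\[
S\leq E(0)+UH_e+U\sqrt{S/a}\leq E(0)+UH_e+\frac S2+\frac{U^2}{2a}.
\]
This is \eqref{Ebound}. In particular $s$, $\dot s$ and $sV$ are bounded. Since $\dot q_\pm=2\dot s\,(sV)+s^2\dot V\mp2a(\dot s^2+s\ddot s)$, estimate \eqref{qdot} follows from \eqref{r3} and from \eqref{r4} multiplied by $s$.
\end{proof}

The next lemma uses only the fluid equations \eqref{r1}.

\begin{lemma}\label{depth}
Assume that $E_f\leq\mu e$ on $[0,T)$ and $\int_0^TD\leq2\mu e$, for some $e\geq0$ and $T\leq\infty$.
\begin{enumerate}
\item[{\rm(a)}] If $h\geq\delta>0$, then $h\leq K$, where $K$ depends only on $\delta$ and on upper bounds for $e$ and $\|h_0\|_\infty$. Moreover, $\|\int_t^{t'}F\|_\infty\leq C(\delta,\mu)(1+e)$ for $0\leq t'-t\leq1$.
\item[{\rm(b)}] For every $\delta_0\in(0,\frac12]$ there is $\varepsilon>0$, depending only on $\delta_0$, such that $\delta_0\leq h_0\leq1/\delta_0$ and $e\leq\varepsilon$ imply $h\geq\delta_0/2$.
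\end{enumerate}
\end{lemma}

\begin{proof}
(a) We take $L=\mu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{PG}
|P_\mu|\leq\mu\sqrt{e/\delta},\qquad|G_\mu|\leq\frac e\delta+\sqrt e+\sqrt{\frac{D}{2\delta}} .
\end{equation}
With \eqref{eq:F}, this gives the bound on $\int F$. Let $K_0=\max\{\|h_0\|_\infty,\,2+e/\delta+\sqrt e\}$. Suppose that $h(t,x)>K_0$, and let $t_0<t$ be the last time at which $h(t_0,x)=K_0$. On $(t_0,t)$, equation \eqref{eq:log} gives
\[
\partial_t(\mu\log h-P_\mu)\leq-1+\sqrt{\frac{D}{2\delta}}\leq\frac{D}{8\delta}.
\]
Hence $h(t,x)\leq K:=K_0\exp\big(2\sqrt{e/\delta}+e/(4\delta)\big)$.

(b) Let $\delta=\delta_0/2$ and assume that $e/\delta+\sqrt e\leq\frac14$. As long as $h\geq\delta$, part (a) gives $h\leq K(\delta_0)$, so that $q^2\leq2\int_\cE|qq_x|\leq2K\sqrt{2eD}$. Wherever $h\leq\delta_0$, it follows from \eqref{eq:log} and \eqref{PG} that
\[
\partial_t(\mu\log h-P_\mu)\geq\frac14-C_0\sqrt D\geq-C_0^2D,
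\]
where $C_0$ depends only on $\delta_0$. Integrating from the last time at which $h(\cdot,x)=\delta_0$, we obtain $h\geq\delta_0\exp\big(-2\sqrt{e/\delta}-2C_0^2e\big)$. For small $e$ this is at least $\frac23\delta_0$. Since $\inf_\cE h(t)$ is continuous in $t$, it never reaches $\delta$.
\end{proof}

\begin{proposition}\label{strong}
Assume that $h\geq\delta>0$ on $[0,T^*)\times\cE$. Then $T^*=\infty$ and
\begin{equation}\label{H1bis}
\ddt\|q_x\|^2+\frac\mu2\|q_{xx}\|^2\leq C(1+u^2+D),\qquad\|q_x\|^2\leq CD,
\end{equation}
where $C$ depends only on $z_0$, $\delta$ and a bound for $\|u\|_{L^2}$. On each interval $[0,T]$, the norms of $s$, $V$, $h$ and $q$ in the solution class are bounded in terms of the same quantities and of $T$.
\end{proposition}

\begin{proof}
Lemmas \ref{energy} and \ref{depth} give $h\leq C$. Consequently
\[
\|v\|+\|q\|\leq C,\qquad\|q_x\|^2\leq CD,\qquad\|v\|_\infty^2\leq C\|q_x\|\leq C\sqrt D .
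\]
Multiplying \eqref{eq:w} by $w$, we get
\[
\frac\mu2\ddt\|w\|^2+\delta\|w\|^2\leq C\sqrt D\,\|w\|^2+C\big(1+D^{3/4}\big)\|w\|\leq\frac\delta2\|w\|^2+C+CD\left(1+\|w\|^2\right).
\]
Since $D$ is integrable, Gronwall's lemma gives $\|w\|\leq C$, and thus $\|h_x\|\leq C$, uniformly in time. Therefore
\[
\|f\|+|F_+|+|F_-|\leq C\big(1+\sqrt D+\|q_x\|_\infty\big).
\]
We insert this and \eqref{qdot} in \eqref{H1}, and we absorb $\|q_x\|_\infty^2$ by means of \eqref{agmon}. This gives \eqref{H1bis}. On bounded time intervals it follows that $q$ is bounded in $L^\infty(H^1)\cap L^2(H^2)$, and then that $f$ and $F_\pm$ are bounded in $L^2$. The equations yield the bounds on $V$, $\ddot s$, $q_t$ and $h_t$. Finally $T^*=\infty$ by \eqref{alt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Existence, uniqueness and continuous dependence were obtained in Section \ref{s3}. Assertion (i) follows from Propositions \ref{equiv} and \ref{bounce} and from uniqueness. Assertion (iii) follows from \eqref{Ebound} and Lemma \ref{depth}(b), with $e=E_*/\mu$. By Proposition \ref{strong}, only the limits in (ii) remain to be proved.

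By \eqref{H1bis} and Lemma \ref{barb} we have $\|q_x\|\to0$. Hence $\|q\|_\infty\to0$ and $\|v\|_\infty\to0$, and \eqref{r2} gives $\dot H\to0$ and $HV\to0$. Moreover $\|F\|$ is bounded, so that $|G_L|\leq C/\sqrt L$, whereas $|P_L|\leq L\|v\|_\infty\to0$ for fixed $L$. By \eqref{eq:log}, the bounded function $Y=\log h-P_L/\mu$ satisfies
\[
\big|\mu Y_t+e^Y-1\big|\leq\frac{2C}{\sqrt L}
\]
for large $t$, uniformly in $x$. For large $L$, comparison with the equations $\mu\dot y+e^y-1=\pm2C/\sqrt L$ gives $\limsup_{t\to\infty}\|h-1\|_\infty\leq2C/\sqrt L$. Thus $\|h-1\|_\infty\to0$.

By \eqref{H1bis}, the integrals $\int_t^{t+1}\|q_{xx}\|^2$ are bounded. So \eqref{agmon} yields $\int_t^{t+1}|F_\pm|\to0$. We now multiply \eqref{r4} by $s^3$ and integrate over $(t,t+1)$. After an integration by parts the left side tends to zero, because $s\dot s\to0$ and $\dot s\in L^2(0,\infty)$. On the right side $s^4V^2=(HV)^2\to0$. What remains is $\int_t^{t+1}H^2(H-H_e)\to0$. Since $\dot H\to0$, we get $H^2(H-H_e)\to0$, so $H$ tends to $0$ or to $H_e$. In the first case $E_*\geq\liminf E\geq aH_e^2$.
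\end{proof}

\section{Collisions and drying in finite time}\label{s5}

\subsection{Proof of Theorem \ref{th2}(i)}

We first lower the solid in many small steps, which gives little energy to the fluid. We then apply a large force for a unit time.

For $\ell\in\R$, the constant force $u=2a(\ell-H_e)$ has the effect of replacing $H_e$ by $\ell$ in \eqref{r4}. We call it the load $\ell$. Let $E_\ell$ be the energy with $H_e$ replaced by $\ell$. Under the load $\ell$ we have $\dot E_\ell=-D$. Let $B>0$, let $n$ be an integer which is large in terms of $B$, and set $\ell_i=(1-i/n)H_e$.

We construct times $0=t_1\leq\dots\leq t_n$ such that
\begin{equation}\label{steps}
|H(t_i)-\ell_{i-1}|\leq H_e/n,
\end{equation}
the load on $(t_i,t_{i+1})$ being $\ell_i$. Assume that $t_i$ is known, with $i<n$, and keep the load $\ell_i$ for all $t>t_i$. By \eqref{steps}, each change of load has increased the current energy by at most $4aH_e^2/n^2$. Hence $E_f(t)+\int_0^tD\leq4aH_e^2/n$ at all times. For large $n$, Lemma \ref{depth}(b) with $\delta_0=\frac12$ gives $h\geq\frac14$. By Theorem \ref{th1}(ii), with $\ell_i$ in place of $H_e$, the solution is global and $H$ tends to $\ell_i$ or to $0$. Since $H(t_i)\geq\ell_i$, in both cases there is a time $t_{i+1}$ as required.

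We have $H(t_n)\leq2H_e/n$. We apply the load $-B$ on $I=[t_n,t_n+1]$, and we set $u=0$ afterwards. On $I$ the quantity
\[
E_{-B}-aB^2=E_f+m(s)\dot s^2+as^2V^2+aH^2+2aBH
\]
has derivative $-D$, and its initial value is at most $C(1+B)/n$. For large $n$, Lemma \ref{depth} and Theorem \ref{th1}(ii) therefore show that $T^*>t_n+1$ and that
\[
h\geq\tfrac14,\qquad|s|\leq1,\qquad|\dot s|\leq1,\qquad\Big|\int_{t_n}^tF_\pm\Big|\leq C\qquad\qquad(t\in I),
\]
with $C$ independent of $B$ and $n$.

Suppose that $s$ does not vanish on $I$. By \eqref{r4}, the function $\sigma=\dot s/s$ satisfies
\[
\ddt(m\sigma)\leq-m\sigma^2-4a\mu\sigma+a(F_++F_-)-2aB+2M .
\]
We multiply by $\chi^2$, where $\chi(t)=\sin\pi(t-t_n)$, and integrate by parts:
\[
aB\leq\int_I\left(2(m\dot\chi-2a\mu\chi)\chi\sigma-m\chi^2\sigma^2\right)\dd t+C\leq\int_I\frac{(m\dot\chi-2a\mu\chi)^2}{m}\dd t+C\leq C' .
\]
The constant $C'$ does not depend on $B$ or $n$. If we choose $B>C'/a$, then $s$ must vanish on $I$. By Proposition \ref{bounce}(a), it changes sign there. By continuous dependence, the change of sign persists for all controls close to $u$ in $L^2(0,\infty)$. \qed

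\subsection{A criterion for drying}

We write $r=|x|-a$ for the distance to the solid. The states below have a small depth and a nonzero flux at the walls.

\begin{definition}\label{class}
For $\Lambda\geq1$ and $\kappa>0$, we denote by $\cK(\Lambda,\kappa)$ the set of $z\in\cW$ such that
\begin{enumerate}
\item[{\rm(a)}] each of $E$, $|V|$, $\|h\|_\infty$, $\|q\|_\infty$, $\|(h^2)_x\|$, $\|(h^2)_x\|_\infty$ and $\sup_{\pm x\geq a}|\int_{\pm a}^xv|$ is at most $\Lambda$;
\item[{\rm(b)}] $|q(\pm a)|\geq1/\Lambda$, \ $\sgn(x)\,(h^2)_x\geq1/\Lambda$ for $r<1/\Lambda$, \ and $h\geq1/\Lambda$ for $r\geq1/\Lambda$;
\item[{\rm(c)}] $h(\pm a)\leq\kappa$ and $\kappa^3\|q_x\|^2\leq1$.
\end{enumerate}
Here and below, $h(\pm a)$ denotes the trace from $\cE$.
\end{definition}

\begin{proposition}\label{dry}
For every $\Lambda\geq1$ there exist $\kappa_0(\Lambda)>0$ and $C(\Lambda)>0$ with the following property. If $\kappa\leq\kappa_0$, $z_0\in\cK(\Lambda,\kappa)$ and $\|u\|_{L^2(0,\infty)}\leq\Lambda$, then $T^*\leq C\kappa^2$. Moreover, on at least one side of the solid, \eqref{profile} holds for $0\leq t<T^*$ and $0\leq r\leq1/C$.
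\end{proposition}

\begin{proof}
In this proof $c$ and $C$ are positive constants which may depend on $\Lambda$, but not on $\kappa$ or $T$. We write $\asymp$ for two-sided bounds with such constants. By Lemma \ref{energy}, $E$ and $\int D$ are bounded by $C$.

We have $h_0^2\leq\kappa^2+\Lambda r$. So we can fix $\rho\in(0,1/\Lambda]$ such that, for small $\kappa$,
\[
\sgn(x)Z(0,x)\geq\frac{\mu}{4\Lambda}\ \text{ on }N:=\{0<r<\rho\},\qquad h_0^2\geq\frac\rho\Lambda\ \text{ on }\cE\setminus N .
\]
Also $\|Z(0)\|+\|Z(0)\|_\infty\leq C$. For $T<T^*$ we define
\[
\Theta(T)=\sup_{t\leq T}\Big(\Big\|\int_0^tF\Big\|_\infty+\sum_\pm|q_\pm(t)-q_\pm(0)|\Big)+\int_0^T\left(1+\|h\|_\infty+\|q\|_\infty^2+\|q\Gamma\|+\|q\Gamma\|_\infty\right)\dd t .
\]
This function is continuous and $\Theta(0)=0$. We claim that for some $\eta=\eta(\Lambda)\in(0,1)$,
\begin{equation}\label{claim}
\Theta(T)\leq\eta\quad\Longrightarrow\quad T\leq C\kappa^2\ \text{ and }\ \Theta(T)\leq CT^{1/8}.
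\end{equation}
Steps 1--4 prove this claim. In them we assume that $\Theta(T)\leq\eta$ and we work on $[0,T]$.

\emph{Step 1: the shape of the surface.} Let $A=\frac2\mu\int_0^t(F+1-h)$, so that $|A|\leq2\eta/\mu$. By \eqref{eq:h},
\begin{equation}\label{ode}
\mu\,\partial_t\big(e^{-A}h^2\big)=-e^{-A}q^2 .
\end{equation}
We integrate \eqref{eq:Z} in the same way; the exponent of its integrating factor is bounded by $3\eta/\mu$. We can therefore fix $\eta$ so small that
\[
h\leq2h_0,\qquad\|Z\|+\|Z\|_\infty\leq C,\qquad|q_\pm|\asymp1,\qquad\sgn(x)Z\geq c\ \text{ on }N,\qquad h\geq c\ \text{ on }\cE\setminus N .
\]
Moreover $|\varphi|\leq\Lambda+1$, and $\mu\,\partial_x\big(h^2e^{2\varphi/\mu}\big)=2Ze^{2\varphi/\mu}$. With $k_\pm(t)=h(t,\pm a)$, it follows that
\begin{equation}\label{shape}
h^2(t,x)\asymp k_\pm^2(t)+r\qquad\qquad(x\in N,\ \pm x>a).
\end{equation}
Let $k=\min\{k_+,k_-\}$. We may assume $\kappa\leq\frac12$, so that $k\leq1$ and $h\geq ck$ on $\cE$. By \eqref{ode}, the positive functions $y_\pm=e^{-A(t,\pm a)}k_\pm^2$ satisfy $-\dot y_\pm\asymp1$. Hence
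\begin{equation}\label{time}
T\leq C\kappa^2,\qquad k^2(t)\geq c(T-t),\qquad\int_0^T\frac{{\rm d}t}{k}\leq C\sqrt T .
\end{equation}

\emph{Step 2: the flux is bounded.} The coefficients of \eqref{eq:j} are bounded on $[0,T]\times\cE$, though not uniformly in $T$. The singular part $v^2$ of the zero order coefficient is nonnegative, so this coefficient is at least $-C$. The right side, the initial value and the boundary values are bounded by $C$. Thus $C_1e^{C_1t}$ is a supersolution for a suitable $C_1=C_1(\Lambda)$. Testing with $(\pm j-C_1e^{C_1t})_+$ and applying Gronwall's lemma gives $|j|\leq C_1e^{C_1t}$. Since $\mu hh_x=Z-hq$, we obtain
\[
\|q\|+\|q\|_\infty+\|hh_x\|+\|hh_x\|_\infty\leq C .
\]

\emph{Step 3: a weighted parabolic estimate.} We have
\[
f=-\frac{Z+hq}{h^2}\,q_x+\Big(\frac{q^2}{h^3}-1\Big)hh_x,
\]
and $\int_Nh^{-6}\leq Ck^{-4}$ by \eqref{shape}. Therefore $\|f\|^2\leq C(k^{-3}D+k^{-4})$. Next, $|F_\pm|\leq C(k^{-2}+k^{-1}\|q_x\|_\infty)$ and $\|q_x\|^2\leq CD$. By \eqref{qdot} and \eqref{agmon}, the last term in \eqref{H1} is at most
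\[
C\left(k^{-1}\|q_x\|_\infty^2+u^2+k^{-3}\right)\leq\frac\mu2\|q_{xx}\|^2+C\left(k^{-2}D+u^2+k^{-3}\right).
\]
We arrive at
\[
\ddt\|q_x\|^2+\frac\mu2\|q_{xx}\|^2\leq\frac{C}{k^3}\Big(D+u^2+\frac1k\Big).
\]
We multiply by the decreasing weight $(T-t)^{3/2}$, which is at most $Ck^3$, and integrate. By \eqref{time} and Definition \ref{class}(c),
\[
\int_0^T(T-t)^{3/2}\|q_{xx}\|^2\dd t\leq C\left(\kappa^3\|q_x(0)\|^2+1\right)\leq C .
\]
Then \eqref{agmon} and H\"older's inequality give
\[
\int_0^T\|q_x\|_\infty\leq\sqrt2\Big(\int_0^T\|q_x\|^2\Big)^{\frac14}\Big(\int_0^T(T-t)^{\frac32}\|q_{xx}\|^2\Big)^{\frac14}\Big(\int_0^T(T-t)^{-\frac34}\Big)^{\frac12}\leq CT^{1/8}.
\]
Since $\|\Gamma\|_\infty\leq C(k^{-1}+\|q_x\|_\infty)$, the last integral in $\Theta(T)$ is at most $CT^{1/8}$.

\emph{Step 4: the flux at the walls hardly changes.} Let $L\leq1$. For $y>x\geq a$, Step 1 gives $1/h(t,y)\leq C\big(1+(y-x)^{-1/2}\big)$. Also $\int_\cE v^2\leq C/k$. Using Step 2 and the Cauchy--Schwarz inequality, we find
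\[
|P_L|\leq C\sqrt L,\qquad|G_L|\leq\frac CL\Big(\frac1k+\sqrt D\Big).
\]
The same bounds hold for $x\leq-a$. By \eqref{eq:F} and \eqref{time}, with $L=T^{1/3}$,
\begin{equation}\label{impulse}
\Big\|\int_0^tF\Big\|_\infty\leq C\Big(\sqrt L+\frac{\sqrt T}{L}\Big)\leq CT^{1/6}.
\end{equation}
Thus $|V(t)-V(0)|\leq CT^{1/6}$ by \eqref{r3}. Clearly $|s(t)-s(0)|\leq CT$. Finally, \eqref{r4} has the form
\[
\ddt\big(m(s)\dot s\big)=as(F_++F_-)+su+O(1).
\]
We integrate in time, treating the first term on the right by parts and by \eqref{impulse}. This gives $|\dot s(t)-\dot s(0)|\leq CT^{1/6}$. By \eqref{r2}, $|q_\pm(t)-q_\pm(0)|\leq CT^{1/6}$, which completes the proof of \eqref{claim}.

\emph{Step 5: conclusion.} For small $\kappa$, \eqref{claim} shows that $\Theta(T)\leq\eta$ implies $\Theta(T)\leq\eta/2$. By continuity, $\Theta\leq\eta$ on $[0,T^*)$, and so $T^*\leq C\kappa^2$. By Theorem \ref{th1}(ii), the infimum of $h$ is zero. Since $h\geq ck$, one of the decreasing functions $y_\pm$ tends to zero as $t\to T^*$. For this sign, $-\dot y_\pm\asymp1$ gives $k_\pm^2\asymp T^*-t$. Then \eqref{shape} is \eqref{profile}.
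\end{proof}

\subsection{Proof of Theorem \ref{th2}(ii)}

We steer the system from rest into a set $\cK(\Lambda,\kappa)$ by following a travelling wave.

\emph{Step 1: an explicit trajectory.} Let $R=\|z_e\|_X+2$, and let $T_R$ and $L_R$ be given by Proposition \ref{local}. We choose $\beta>1$ so large that $\lambda=(\beta^2-1)/\mu$ satisfies $e^{\lambda T_R}\geq2L_R$. Let $g:[0,\infty)\to[0,1)$ be the increasing solution of
\begin{equation}\label{tw}
\mu\beta\,(g^2)'=(1-g)\left(\beta^2(1+g)-2g^2\right),\qquad g(0)=0,
\end{equation}
obtained by separation of variables. Then $(g^2)'(0)=\beta/\mu$. The last factor in \eqref{tw} is at least $2(\beta^2-1)g$, so that $1-g(\xi)\leq e^{-\lambda\xi/\beta}$. Also $g'=O(1-g)$ at infinity. For $t<0$ we set
\[
\bar h=g(r-\beta t),\qquad\bar q=\beta\sgn(x)\,(\bar h-1),\qquad\bar V=0,\qquad\bar s=\Big(H_e+\frac1a\int_{-\beta t}^\infty(1-g)\dd\xi\Big)^{1/2}.
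\]
Equation \eqref{tw} says precisely that $\bar F=\beta\sgn(x)\,\bar v$. It follows that \eqref{r1}--\eqref{r3} hold. We define $\bar u$ by \eqref{r4}, and obtain a solution $\bar z$ on $(-\infty,0)$ such that
\[
\|\bar z-z_e\|_X+\|\bar F\|_\infty+\|\bar Z\|_\infty+\|\bar q_x\|_\infty+\|\bar v\|_{L^1(\cE)}+|\bar u|=O(e^{\lambda t})\qquad\qquad(t\to-\infty).
\]
This solution dries at $t=0$. However, $\bar u$ grows like $|t|^{-1/2}$ there and is not square integrable. We shall therefore use $\bar u$ only up to a time $-\tau<0$.

Let $\kappa=g(\beta\tau)$, which is of order $\sqrt\tau$. The functions $(1-g)/g$ and $(g^2)'$ are integrable on $(0,\infty)$, and the second one is bounded. Moreover $\|\bar q_x(-\tau)\|^2=O(|\log\tau|)$. Hence there is $\Lambda$ such that $\bar z(-\tau)\in\cK(\Lambda,\kappa)$ for all small $\tau$. We fix $\tau$ so small that, in addition, $2\kappa\leq\kappa_0(2\Lambda)$ and $(2\kappa)^3\|\bar q_x(-\tau)\|^2<1$. Then $\cK(2\Lambda,2\kappa)$ contains every state of $\cW$ which is close enough to $\bar z(-\tau)$ in $X$, and for which $Z$ and $\int_{\pm a}^xv$ are uniformly close enough to the corresponding functions for $\bar z(-\tau)$.

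\emph{Step 2: starting from rest.} Fix $\theta_0<-\tau$ such that $\|\bar z-z_e\|_X\leq\frac14$ on $(-\infty,\theta_0]$ and $\|\bar u\|_{L^2(-\infty,\theta_0)}\leq1$. Let $\theta_n=\theta_0-nT_R$, and consider any control such that
\begin{equation}\label{open}
\|u-\bar u\|_{L^2(\theta_n,-\tau)}<e^{\lambda\theta_n},\qquad\|u\|_{L^2(-\tau,\infty)}<1 .
\end{equation}
Let $z$ be the solution with $z(\theta_n)=z_e$, and let $d_i=\|(z-\bar z)(\theta_n+iT_R)\|_X$. We have $d_0\leq Ce^{\lambda\theta_n}$. As long as $d_i\leq\frac14$ and $i<n$, Proposition \ref{local} gives $d_{i+1}\leq L_R(d_i+e^{\lambda\theta_n})$. By the choice of $\beta$, for large $n$ we obtain inductively
\[
d_i\leq C(i+1)L_R^i\,e^{\lambda\theta_n}\leq C(n+1)2^{-n}\qquad\qquad(0\leq i\leq n).
\]
We then use the Lipschitz dependence on the fixed interval $[\theta_0,-\tau]$. For large $n$, the solution exists up to $-\tau$, and
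\[
\sup_{[\theta_n,-\tau]}\|z-\bar z\|_X+\|q-\bar q\|_{L^2((\theta_n,-\tau);H^2)}\leq Cn^22^{-n}.
\]
The time interval has length $O(n)$. So $F-\bar F$, $h-\bar h$ and $q\Gamma-\bar q\bar\Gamma$ tend to zero in the norm of $L^1((\theta_n,-\tau);L^\infty(\cE))$, uniformly with respect to $u$. In particular $F$ and $h-1$ are bounded in this norm. The coefficient of $Z$ in \eqref{eq:Z} is at most $2|F|+3|h-1|$. Gronwall's lemma therefore gives $\|(Z-\bar Z)(-\tau)\|_\infty\to0$. Since $\partial_t\int_{\pm a}^xv=F_\pm-F$, the function $\int_{\pm a}^x(v-\bar v)(-\tau)$ also tends to zero uniformly.

We can thus fix $n$ such that $z(-\tau)\in\cK(2\Lambda,2\kappa)$ for all $u$ satisfying \eqref{open}. Proposition \ref{dry} shows that the solution breaks down within a further time $C\kappa^2$, with the profile \eqref{profile} on one side. By uniqueness, a solution starting from rest is invariant under the reflection, so the profile holds on both sides.

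It remains to exclude collisions. Up to $-\tau$, the function $s$ is close to $\bar s\geq\sqrt{H_e}$. Afterwards $|\dot s|\leq C(\Lambda)$, so $s$ changes by at most $C(\Lambda)\kappa^2$. Hence $\inf H>0$ if $\tau$ was chosen small enough. After a translation in time, \eqref{open} defines the open set $\mathcal U_d$. \qed

\section{The optimal control problem}\label{s6}

We now combine the estimates of the two previous sections.

\begin{proof}[Proof of Theorem \ref{th3}]
(i) If $u\in\mathcal A_\delta(z_0)$, then $T^*=\infty$. Since
\begin{equation}\label{cost}
|\dot H|^2\leq\frac{s^2D}{2a\mu},
\end{equation}
Lemma \ref{energy} shows that $J(u)<\infty$. Let $(u_n)$ be a minimizing sequence, which we may assume to converge weakly in $L^2(0,\infty)$ to some $u$. By Proposition \ref{strong}, the solutions are bounded in the solution class on every $[0,T]$. We extract a subsequence which converges weakly in these classes. By the Aubin--Lions--Simon theorem \cite{Simon}, for every $T$ and every compact set $\Omega\subset\overline\cE$,
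\begin{itemize}
\item $(s_n,\dot s_n,V_n)$ converges uniformly on $[0,T]$;
\item $(h_n,q_n)$ converges uniformly on $[0,T]\times\Omega$;
\item $\partial_xq_n$, and hence $F_n$, converges in $L^2((0,T);C(\Omega))$.
\end{itemize}
We can thus pass to the limit in \eqref{r1}--\eqref{r4}. The limit is the solution with control $u$, and it satisfies $h\geq\delta$. By lower semicontinuity, $u$ is optimal.

Next, choose $\delta_0\in(0,\frac12]$ with $\delta_0\leq h_0\leq1/\delta_0$. For $\mu\geq1$ and $\|u\|_{L^2}\leq1$, the quantity $E_*$ is bounded independently of $\mu$. By Theorem \ref{th1}(iii), for large $\mu$ the closed unit ball of $L^2(0,\infty)$ lies in $\mathcal A_{\delta_0/2}(z_0)$. By \eqref{cost} we also have $J(0)\leq C/\mu\leq1$. Since $J>1$ outside the unit ball, a minimizer on $\mathcal A_{\delta_0/2}(z_0)$ is a minimizer on $L^2(0,\infty)$.

(ii) Let $\psi$ be smooth and nondecreasing on $[0,\infty)$, with $\psi(\xi)=\xi$ for $\xi\leq\frac12$ and $\psi(\xi)=1$ for $\xi\geq1$. Let $\chi\geq0$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $b,\kappa\in(0,1)$ we take
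\[
h_0^2=\psi(r/b)+\kappa^2\chi(r/b),\qquad q_0=b\,\chi(r/b),\qquad(s,\dot s,V)(0)=\big(\sqrt{H_e},\,0,\,b/H_e\big).
\]
These data lie in $\cW$, and $E(0)\leq Cb$ uniformly in $\kappa$. Fix $b$ such that $Cb<1/R$. There is $\Lambda\geq R$ such that $z_0\in\cK(\Lambda,\kappa)$ for all small $\kappa$. Proposition \ref{dry} gives the conclusion.
\end{proof}

\section{Appendix}

\subsection{Appendix A}

\begin{proof}[Proof of Lemma \ref{ident}]
By \eqref{reg}, we have $F\in L^2(H^1)$, $w\in H^1(L^2)$ and $j\in H^1(L^2)\cap L^2(H^2)$. This justifies the following computations.

Since $hv_x=q_x-vh_x$ and $h_t=-q_x$, we have $hv_t=q_t+vq_x$ and
\[
hF_x=vq_x-(v^2-h)h_x-\mu q_{xx}+\mu\frac{h_xq_x}{h}.
\]
Adding these two formulas gives \eqref{eq:q}. Next,
\[
w_t=-F_x-\mu\Big(\frac{q_x}{h}\Big)_x=-\Big(\frac{v^2}{2}+h\Big)_x=-\frac{vq_x}{h}+(v^2-h)\frac{h_x}{h},
\]
which is \eqref{eq:w}. The definition of $F$ can be written
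\begin{equation}\label{bern}
\mu\,\partial_t\log h=F+1-h-\frac{v^2}{2}.
\end{equation}
Multiplying by $2h^2$ gives \eqref{eq:h}. From \eqref{eq:w} and \eqref{eq:h} we get
\[
\mu Z_t=2(F+1-h)Z-q^2w-\mu qq_x+(q^2-h^3)(w-v).
\]
The two terms $q^2w$ cancel, and we obtain \eqref{eq:Z}.

For \eqref{eq:j}, we use $\varphi_x=v$, $\varphi_t=-F$ and \eqref{eq:q} to compute
\begin{align*}
e^{\varphi/(2\mu)}(j_t-\mu j_{xx})&=f+\frac{qF}{2\mu}+vq_x+\frac{qv_x}{2}-\frac{qv^2}{4\mu}=-wq_x+\frac{v^2h_x}{2}-hh_x+\frac{q(h-1)}{2\mu},\\
e^{\varphi/(2\mu)}\,wj_x&=w\Big(q_x-\frac{qv}{2\mu}\Big)=wq_x-\frac{v^2h_x}{2}-\frac{qv^2}{2\mu}.
\end{align*}
We add these identities and substitute $\mu hh_x=Z-hq$.

Finally, $\partial_tP_L=-\int_x^\infty e^{-(y-x)/L}F_y\dd y=F-G_L$. This is \eqref{eq:F}, and together with \eqref{bern} it gives \eqref{eq:log}.
\end{proof}

\subsection{Appendix B}

\begin{proof}[Proof of Proposition \ref{local}]
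With $y=(s,\dot s,V)$, equations \eqref{r2}--\eqref{r4} take the form
\begin{equation}\label{yode}
q_\pm=\gamma_\pm(y),\qquad\dot y=b_0(y)+b_1(y)F_++b_2(y)F_-+b_3(y)u,
\end{equation}
where $\gamma_\pm$ and the $b_i$ are smooth on $\R^3$, because $m\geq\frac43a^3$. Let $\mathcal B$ be the set of pairs $(y,q)$ such that $y\in C([0,T];\R^3)$, $|y|\leq R+1$ and $\|q\|_{\mathcal Q}\leq R'$. It is complete for the distance
\[
d=\sup_{[0,T]}|y-\tilde y|+T^{1/4}\|q-\tilde q\|_{\mathcal Q}.
\]
Given $(y,q)\in\mathcal B$, we set $h=h_0-\int_0^tq_x$. By the Cauchy--Schwarz inequality and \eqref{agmon},
\begin{equation}\label{small}
\|h-h_0\|_{C([0,T];H^1)}\leq T^{1/2}\|q\|_{\mathcal Q},\qquad\|q_x\|_{L^2(L^\infty)}\leq CT^{1/4}\|q\|_{\mathcal Q}.
\end{equation}
In particular $h\geq1/(2R)$ for small $T$. We compute $f$ and $F_\pm$ from $(h,q)$. We define $\hat y$ by integrating the right side of the second equation in \eqref{yode}, starting from the given initial value. We let $\hat q$ be given by Lemma \ref{heat}, with data $f$, $\gamma_\pm(\hat y)$ and $q_0$. These data are compatible because $z_0\in\cW$.

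Each term of $f$ is a smooth function of $(h,q)$ multiplied by $h_x$, $q_x$ or $h_xq_x$, and $F_\pm$ is affine in $q_x(\pm a)$. Hence \eqref{small} gives
\[
\|f\|_{L^2(L^2)}+\|F_\pm\|_{L^2}\leq C(R,R')T^{1/4}.
\]
For small $T$ it follows that $|\hat y|\leq R+1$ and
\[
\|\partial_t\hat y\|_{L^2}+\|\hat q\|_{\mathcal Q}\leq C(R)+C(R,R')T^{1/4}.
\]
We choose $R'=C(R)+1$ and then $T$ small. The map $(y,q)\mapsto(\hat y,\hat q)$ then leaves $\mathcal B$ invariant.

Now take two elements of $\mathcal B$ at distance $d$, possibly associated with different data, and denote differences by $\Delta$. We have
\[
\|\Delta f\|+|\Delta F_\pm|\leq C\left(1+\|q_x\|_\infty\right)\left(\|\Delta h\|_{H^1}+\|\Delta q\|_{H^1}\right)+C\|\Delta q_x\|_\infty .
\]
Let $d_0=\|\Delta z_0\|_X+\|\Delta u\|_{L^2}$. By \eqref{small}, \eqref{yode} and Lemma \ref{heat},
\[
\|\partial_t\Delta\hat y\|_{L^2}+\|\Delta\hat q\|_{\mathcal Q}\leq C(R,R')(d+d_0).
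\]
So the distance between the images is at most $CT^{1/4}d+Cd_0$. For small $T$ the map is a contraction, and its fixed point is a Lipschitz function of the data. By Lemmas \ref{heat} and \ref{ident}, the fixed point is a solution. The estimate on differences holds for any $R'$, so it also applies to two arbitrary solutions on a short time interval. This gives uniqueness.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BCM} G. Beck, E. Contentin and L. Martaud, \emph{Freely floating cylinder on a 3D fluid governed by the Boussinesq equations in the axisymmetric without swirl case}, arXiv:2601.03133 (2026).

\bibitem{BL} G. Beck and D. Lannes, \emph{Freely floating objects on a fluid governed by the Boussinesq equations}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire, 39 (2022).

\bibitem{BDDM} A. Bensoussan, G. Da Prato, M. C. Delfour and S. K. Mitter, \emph{Representation and Control of Infinite Dimensional Systems}, 2nd ed., Birkh\"auser, 2007.

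\bibitem{Bocchi} E. Bocchi, \emph{Floating structures in shallow water: local well-posedness in the axisymmetric case}, SIAM J. Math. Anal., 52 (2020).

\bibitem{BD} D. Bresch and B. Desjardins, \emph{Existence of global weak solutions for a 2D viscous shallow water equations and convergence to the quasi-geostrophic model}, Comm. Math. Phys., 238 (2003).

\bibitem{CDNP} P. Constantin, T. D. Drivas, H. Q. Nguyen and F. Pasqualotto, \emph{Compressible fluids and active potentials}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire, 37 (2020).

\bibitem{GHW} D. G\'erard-Varet, M. Hillairet and C. Wang, \emph{The influence of boundary conditions on the contact problem in a 3D Navier--Stokes flow}, J. Math. Pures Appl., 103 (2015).

\bibitem{Haspot} B. Haspot, \emph{Existence of global strong solution for the compressible Navier--Stokes equations with degenerate viscosity coefficients in 1D}, Math. Nachr., 291 (2018).

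\bibitem{Hillairet} M. Hillairet, \emph{Lack of collision between solid bodies in a 2D incompressible viscous flow}, Comm. Partial Differential Equations, 32 (2007).

\bibitem{IL} T. Iguchi and D. Lannes, \emph{Hyperbolic free boundary problems and applications to wave-structure interactions}, Indiana Univ. Math. J., 70 (2021).

\bibitem{IW} M. Irigoien Kortabitarte and G. Weiss, \emph{Modeling floating bodies in shallow water}, arXiv:2612.03982 (2026).

\bibitem{Kanel} Ya. I. Kanel', \emph{A model system of equations for the one-dimensional motion of a gas}, Differ. Uravn., 4 (1968).

\bibitem{KS} A. V. Kazhikhov and V. V. Shelukhin, \emph{Unique global solution with respect to time of initial-boundary value problems for one-dimensional equations of a viscous gas}, J. Appl. Math. Mech., 41 (1977).

\bibitem{Lannes} D. Lannes, \emph{On the dynamics of floating structures}, Ann. PDE, 3 (2017), no. 11.

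\bibitem{LC} T. Levi-Civita, \emph{Sur la r\'egularisation du probl\`eme des trois corps}, Acta Math., 42 (1920).

\bibitem{MSTT} D. Maity, J. San Mart\'in, T. Takahashi and M. Tucsnak, \emph{Analysis of a simplified model of rigid structure floating in a viscous fluid}, J. Nonlinear Sci., 29 (2019), pp. 1975--2020.

\bibitem{Simon} J. Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat. Pura Appl., 146 (1987).

\bibitem{Star} V. N. Starovoitov, \emph{Nonuniqueness of a solution to the problem on motion of a rigid body in a viscous incompressible fluid}, J. Math. Sci., 130 (2005).

\bibitem{TX} M. Tucsnak and Z. Xu, \emph{LQR control for a system describing the interaction between a floating solid and the surrounding fluid}, arXiv:2406.08072 (2024).

\bibitem{VZ} J. L. V\'azquez and E. Zuazua, \emph{Lack of collision in a simplified 1D model for fluid-solid interaction}, Math. Models Methods Appl. Sci., 16 (2006).

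\bibitem{VMT} G. Vergara-Hermosilla, D. Matignon and M. Tucsnak, \emph{Asymptotic behaviour of a system modelling rigid structures floating in a viscous fluid}, IFAC-PapersOnLine, 54 (2021).

\end{thebibliography}

\end{document}
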